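# Prediction Rules for Species Sampling when the Base Measure May Have Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitman's characterization of exchangeable species sampling rules is extended from diffuse base measures to all base measures that are not finitely supported. The extension fails for every non-degenerate finitely supported base measure. For rules whose weights depend only on the species counts, exchangeability is characterized for every base measure: unless that measure is diffuse or uniform on a finite set, only the Blackwell-MacQueen scheme and its two degenerate limits occur. It is also shown that stationarity implies exchangeability when the weights depend symmetrically on the counts and base masses of the observed species.

## 1 Introduction

In the urn scheme of Blackwell and MacQueen [2], each term of a random sequence either repeats an earlier value or is drawn afresh from a *base measure* $\nu$. The sequence is exchangeable for every choice of $\nu$. Pitman [15, Theorem 14] allowed the weights of these alternatives to be any functions of the counts of the values seen so far. He showed that the sequence is exchangeable iff the weights are ratios of values of an exchangeable partition probability function (EPPF). Hansen and Pitman [8] reached the same conclusion for weights depending arbitrarily on the past, and Lee, Quintana, Müller and Trippa [11] expressed the condition directly in terms of the weights.

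These characterizations assume that $\nu$ is diffuse, so that fresh draws can be recognized from the data. This excludes all countable alphabets, as well as the spike-and-slab base measures of Bayesian statistics. For such $\nu$ one can still attach i.i.d. tags to the classes of an exchangeable partition. The resulting sequences have been studied by Sangalli [17], by Canale, Lijoi, Nipoti and Prünster [4], and by Bassetti and Ladelli [1]. In that work the hidden partition is part of the model. The main question here is the converse one: does the form of the prediction rule force a hidden partition to exist?

Section 2 sets up notation and recalls the diffuse case. Section 3 proves the main result, Theorem 3: the answer is yes, for arbitrary weights, whenever $\nu$ is not carried by a finite set. In particular $\nu$ may be purely atomic. An example shows that the answer is no for every finitely supported $\nu$ other than a point mass.

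Section 4 returns to weights that depend only on counts, and determines the exchangeable rules of this kind for every $\nu$. Section 5 shows that for weights with a natural symmetry, exchangeability follows from stationarity. That criterion appears to be new for diffuse $\nu$ as well.

## 2 Prediction Rules

### 2.1 Preliminaries

As in [15], let $(S,\mathcal S)$ be a measurable space whose diagonal is product measurable. Fix a probability measure $\nu$ on $S$. Put $w(x)=\nu\{x\}$, and let $A=\{x:w(x)>0\}$ be the set of atoms. If $A$ is finite and $\nu(A)=1$, put $d=\#A$ and take $S=A$. In all other cases put $d=\infty$.

If $d=\infty$, there is an infinite sequence of disjoint sets of positive measure. This is clear if $A$ is infinite. Otherwise $\nu(A^c)>0$, and every $B\subseteq A^c$ of positive measure splits into two sets of positive measure. Indeed, measurability of the diagonal provides a countable family of measurable sets separating points, and if none of these split $B$, then $B$ would contain an atom.

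For a sequence $(X_n)$ in $S$, let $\tilde X_1,\tilde X_2,\ldots$ be its distinct values in order of appearance. Suppose $K_n$ of them occur among $X_1,\ldots,X_n$, with counts $\mathbf N_n=(N_{jn},\,j\le K_n)$. Put $\mathbf W_n=(w(\tilde X_j),\,j\le K_n)$. The rules to be considered are

$$X_1\sim\nu,\qquad F_n:=\mathbb P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\sum_{j=1}^{K_n}p_{jn}\,\delta(\tilde X_j)+q_n\,\nu, \tag{1}$$

where the *weights* $p_{jn}$ and $q_n$ are non-negative measurable functions of $(X_1,\ldots,X_n)$ with sum 1.

Let $\mathbf n=(n_1,\ldots,n_k)$ be a sequence of positive integers, called its *parts*. Write $\mathbf n^{j+}$ for the result of adding 1 to $n_j$, and $(\mathbf n,1)$ for the result of appending a part 1. An EPPF is a non-negative symmetric function $p$ of such sequences with

$$p(1)=1,\qquad p(\mathbf n)=\sum_{j=1}^k p(\mathbf n^{j+})+p(\mathbf n,1). \tag{2}$$

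For a symmetric function $c$ and a partition $\sigma$ of $[n]=\{1,\ldots,n\}$, let $c(\sigma)$ be the value of $c$ at the block sizes of $\sigma$. Each EPPF $p$ defines an exchangeable random partition of $\mathbb N$ whose restriction to $[n]$ equals $\sigma$ with probability $p(\sigma)$ [14].

**Theorem 1** [15, 8]. *Let $\nu$ be diffuse. A sequence governed by (1) is exchangeable iff there is an EPPF $p$ such that, almost surely for every $n$,*

$$p_{jn}=\frac{p(\mathbf N_n^{j+})}{p(\mathbf N_n)},\qquad q_n=\frac{p(\mathbf N_n,1)}{p(\mathbf N_n)}. \tag{3}$$

### 2.2 Tagged partitions

Now let $\nu$ be arbitrary. For a partition $\sigma$ of $[n]$, let $\nu^\sigma$ be the law on $S^n$ obtained by giving the blocks of $\sigma$ independent tags with law $\nu$, and giving each index the tag of its block.

**Definition 2.** For an EPPF $p$, call $(X_n)$ a *$(p,\nu)$-sequence* if for each $n$ the law of $(X_1,\ldots,X_n)$ is

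$$\sum_\sigma p(\sigma)\,\nu^\sigma, \tag{4}$$

where the sum is over partitions of $[n]$.

By Kingman's representation [10], these are, in law, the samples from random distributions

$$F=\sum_i P_i\,\delta(\hat X_i)+P_0\,\nu,\qquad P_0=1-\sum_{i\geq1}P_i, \tag{5}$$

where $P_0,P_1,\ldots\ge0$, and the $\hat X_i$, $i\ge1$, are i.i.d. with law $\nu$, independently of $(P_i)$. For diffuse $\nu$ see [15, Section 3]. The general case follows by projection from $S\times[0,1]$; see also [1].

When $\nu$ has atoms, different blocks may receive the same tag. The following notation keeps track of this. For finite $k\le d$, let $S_k$ be the set of $k$-tuples of distinct points, equipped with the restriction of the product measure $\nu^k$. Let $\pi=\{A_1,\ldots,A_k\}$ be a partition of $[n]$ with block sizes $\mathbf n$. The points of $S^n$ whose pattern of equal coordinates is $\pi$ form a copy of $S_k$.

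For a symmetric signed measure $D$ on $S^n$, write $D[\mathbf n;x]$, $x\in S_k$, for its density on this copy, when a density exists. It is unchanged when $\mathbf n$ and $x$ are permuted together. Identities between densities are meant almost everywhere.

If $D=\sum_\sigma c(\sigma)\nu^\sigma$ for a real symmetric function $c$, then $D[\mathbf n;x]=c(\mathbf n;w(x_1),\ldots,w(x_k))$, where

$$c(\mathbf n;\mathbf w):=\sum_{\sigma\text{ refining }\pi}c(\sigma)\prod_{j=1}^k w_j^{\,m_j(\sigma)-1}. \tag{6}$$

Here $m_j(\sigma)$ is the number of blocks of $\sigma$ in $A_j$, and $0^0=1$. If $n_j=1$ then (6) does not involve $w_j$, and that argument may be omitted.

Formula (6) is *triangular*: it equals $c(\mathbf n)$ plus terms coming from partitions with more than $k$ blocks. So for $n\le d$, downward induction on $k$ gives two facts. First, $D$ determines $c$ on partitions of $[n]$. Second, $D$ is carried by points with at most $k$ distinct coordinates iff $c$ vanishes on the partitions with more than $k$ blocks.

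Finally, if $D$ has densities, its marginal $D'$ on $S^{n-1}$ satisfies

$$D'[\mathbf r;x]=\sum_{j=1}^kD[\mathbf r^{j+};x]+\int_{S\setminus\{x_1,\ldots,x_k\}}D[(\mathbf r,1);(x,y)]\,\nu(dy) \tag{7}$$

for $\mathbf r$ with $k$ parts and sum $n-1$.

## 3 Base Measures with Infinite Support

**Theorem 3.** *Suppose that $\nu$ is not carried by a finite set, and let $(X_n)$ be governed by (1). The following are equivalent.*

(i) *$(X_n)$ is exchangeable.*

(ii) *$(X_n)$ is a $(p,\nu)$-sequence for some EPPF $p$.*

(iii) *There is an EPPF $p$ such that, almost surely for every $n$, $p(\mathbf N_n;\mathbf W_n)>0$ and*

$$q_n=\frac{p((\mathbf N_n,1);\mathbf W_n)}{p(\mathbf N_n;\mathbf W_n)},\qquad p_{jn}=\frac{p(\mathbf N_n^{j+};\mathbf W_n)}{p(\mathbf N_n;\mathbf W_n)}-q_n\,w(\tilde X_j). \tag{8}$$

*The EPPF is then unique, and is the same in* (ii) *and* (iii)*. Moreover $F_n$ converges almost surely in total variation to a random distribution $F$ distributed as in (5), and $(X_n)$ is a sample from $F$. Every EPPF arises from some rule (1).*

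For diffuse $\nu$ we have $\mathbf W_n=\mathbf 0$ and $p(\mathbf n;\mathbf 0)=p(\mathbf n)$, so (8) becomes (3). For purely atomic $\nu$, the hypothesis (1) says little more than that unseen points are predicted in proportion to their masses.

The proof first obtains (4) with real coefficients, by reduction to a finite alphabet. Sets of small measure then show that the coefficients are non-negative.

### 3.1 Finite alphabets

In this subsection $d<\infty$, so all densities exist. Call a signed measure $D$ on $S^n$ *admissible* if it is symmetric and $D[(\mathbf r,1);(x,y)]$ never depends on the choice of $y$ outside the entries of $x$. For $n=1$ this means that $D$ is a multiple of $\nu$.

Let $V_n$ be the linear space of measures $\sum_\sigma c(\sigma)\nu^\sigma$ with $c$ real and symmetric. Its elements are admissible by (6). Taking marginals maps $V_n$ into $V_{n-1}$, the new coefficients being $\sum_jc(\mathbf r^{j+})+c(\mathbf r,1)$.

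**Lemma 4.** *Let $n\ge2$ and $k<d$. Let $D$ be admissible on $S^n$ and carried by points with at most $k$ distinct coordinates. Suppose that $D'[\mathbf r;x]$ does not depend on $x$ when $\mathbf r$ has $k$ parts. Then there is a symmetric function $c$ such that $D[\mathbf n;x]=c(\mathbf n)$ whenever $\mathbf n$ has $k$ parts.*

**Proof.** For $\mathbf r$ with $k$ parts, (7) reduces to

$$D[\mathbf r^{k+};x]=D'[\mathbf r;x]-\sum_{j<k}D[\mathbf r^{j+};x]. \tag{9}$$

We show by induction on $n_k$ that $D[\mathbf n;x]$ does not depend on $x_k$ when the other coordinates are fixed. For $n_k=1$ this is admissibility. For $n_k>1$, write $\mathbf n=\mathbf r^{k+}$ and use (9), in which every term of the sum has last part $n_k-1$.

By symmetry, $D[\mathbf n;x]$ is unchanged when any one coordinate of $x$ is replaced by an unused letter. Since $k<d$, such moves connect $S_k$: to put a given letter in position $j$, first free it, if it is in use elsewhere, by substituting an unused letter there. So $D[\mathbf n;x]$ is constant in $x$. Its symmetry in $\mathbf n$ follows from that of $D$. $\Box$

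**Lemma 5.** *Let $n<d$, and let $\mu_1,\ldots,\mu_n$ be admissible measures on $S,\ldots,S^n$, each the marginal of the next. Then $\mu_n\in V_n$.*

**Proof.** The case $n=1$ is clear. By induction, it suffices to show that an admissible $D$ on $S^n$ with $D'\in V_{n-1}$ belongs to $V_n$.

Suppose $D$ is carried by points with at most $k$ distinct coordinates, where $1\le k\le n$. Then so is $D'$, and triangularity shows that $D'[\mathbf r;x]$ is constant in $x$ when $\mathbf r$ has $k$ parts. Take $c$ from Lemma 4, and form

$$D-\sum_{\sigma\text{ with }k\text{ blocks}}c(\sigma)\nu^\sigma .$$

This measure is admissible, has marginal in $V_{n-1}$, and is carried by points with at most $k-1$ distinct coordinates. Starting from $k=n$ and repeating the step, we arrive at the zero measure. $\Box$

In terms of generating functions, Lemma 5 resembles the description of quasi-invariant polynomials by deformed power sums due to Sergeev and Veselov [19]. That theory is not needed here.

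### 3.2 Proof of the theorem

*(i) implies (ii).* Fix $n$. Let $\mathcal B$ be a finite measurable partition of $S$ with more than $n$ cells of positive measure. Null cells are almost surely never visited and may be ignored. Regard the other cells as an alphabet, with the masses given by $\nu$. If a cell $B$ differs from each of the cells $B_1,\ldots,B_m$, then (1) gives

$$\mathbb P(X_1\in B_1,\ldots,X_m\in B_m,X_{m+1}\in B)=\nu(B)\,\mathbb E(q_m;\,X_1\in B_1,\ldots,X_m\in B_m).$$

Thus the finite-dimensional laws of the sequence of cells are admissible. By Lemma 5 and triangularity, the law of its first $n$ terms has the form (4) for a unique real symmetric function $p_{\mathcal B}$ on partitions of $[n]$.

Merging cells carries each $\nu^\sigma$ to the corresponding measure for the coarser alphabet. So by uniqueness $p_{\mathcal B}$ is unchanged when $\mathcal B$ is refined. Since any two partitions have a common refinement, $p_{\mathcal B}=p$ does not depend on $\mathcal B$. The law of $(X_1,\ldots,X_n)$ therefore agrees with (4) on all measurable rectangles, hence everywhere.

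Letting $n$ vary defines $p$ on all finite sequences of positive integers. By triangularity $p$ is unique, and comparison of marginals gives (2).

It remains to show that $p\ge0$. Let $A_1,\ldots,A_k$ partition $[n]$, with sizes $\mathbf n$, and let $B_1,\ldots,B_k$ be disjoint sets of positive measure. By (4),

$$0\le\frac{\mathbb P(X_i\in B_j\text{ for all }i\in A_j,\ j\le k)}{\nu(B_1)\cdots\nu(B_k)}=p(\mathbf n;\nu(B_1),\ldots,\nu(B_k)).$$

Choose the $B_j$ far along an infinite sequence of disjoint sets of positive measure. Then every $\nu(B_j)$ tends to 0, and the right side tends to $p(\mathbf n)$. So $p$ is an EPPF.

*The other implications.* Clearly (ii) implies (i). For any EPPF $p$, taking ratios of the densities (6) shows that a $(p,\nu)$-sequence obeys (1) with the weights (8). These weights are non-negative, because $w_j\,p((\mathbf n,1);\mathbf w)$ is the part of the sum defining $p(\mathbf n^{j+};\mathbf w)$ in which the added index is a singleton of $\sigma$. So every EPPF arises.

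Since no finite set carries $\nu$, the measure $F_n$ and the observations determine the weights in (1). Hence (ii) implies (iii). Conversely, under (iii), induction on $n$ shows that $(X_1,\ldots,X_n)$ has the law (4).

*Convergence.* We may suppose that $(X_n)$ is a sample from $F$ in (5), as the argument will show that $F$ is almost surely a function of the sample. Let $\nu_0$ be the restriction of $\nu$ to $A^c$. Every atom of $F$ is eventually sampled, so

$$F=\sum_jF\{\tilde X_j\}\,\delta(\tilde X_j)+P_0\nu_0 .$$

Each $F\{X_i\}$ is the limiting frequency of the value $X_i$. So these masses, and the remaining mass $U=P_0\nu_0(S)$, are functions of the sample. By martingale convergence, almost surely for each $i$, as $n\to\infty$ with $n\ge i$,

$$F_n\{X_i\}=\mathbb E(F\{X_i\}\mid X_1,\ldots,X_n)\to F\{X_i\}.$$

Also

$$q_n\nu_0(S)=F_n(A^c\setminus\{X_1,\ldots,X_n\})\ge\mathbb E(U\mid X_1,\ldots,X_n)\to U.$$

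Consequently

$$\sup_B\,(F(B)-F_n(B))\le\sum_j\big(F\{\tilde X_j\}-F_n\{\tilde X_j\}\big)^++\big(U-q_n\nu_0(S)\big)^+,$$

which tends to 0 by dominated convergence. $\Box$

### 3.3 A regression property

The proof also characterizes the random distributions (5) by a condition on conditional means. The condition is a form of the harness property, familiar for Lévy processes and their bridges [13].

**Corollary 6.** *Let $F$ be a random distribution whose mean $\nu$ is not carried by a finite set. Then $F$ has the finite-dimensional distributions of some random distribution (5) iff, for every measurable partition $B_1,\ldots,B_m$ of $S$ with $m\ge2$,*

$$\mathbb E\big[\nu(B_2)F(B_1)-\nu(B_1)F(B_2)\,\big|\,F(B_3),\ldots,F(B_m)\big]=0. \tag{10}$$

**Proof.** Condition (10) says that $\nu(B_2)F(B_1)-\nu(B_1)F(B_2)$ is orthogonal to every monomial in $F(B_3),\ldots,F(B_m)$. Taken over all orderings of the cells, this is admissibility of the laws of the cells visited by a sample from $F$. That property holds for a $(p,\nu)$-sequence, and it is all that was used to derive (ii) above. Finally, the law of a sample determines the finite-dimensional distributions of $F$. $\Box$

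### 3.4 Finite support

**Example 7** *A negative frequency.* For every $\nu$ with $2\le d<\infty$, there is an exchangeable sequence governed by (1) which is not a $(p,\nu)$-sequence.

Fix $0<c\le\min_xw(x)$, let $Z$ have law $\nu$, and sample from

$$F=(1+c)\nu-c\,\delta(Z).$$

Suppose each $x$ has been seen $n_x\ge0$ times. Bayes' rule gives

$$\frac{F_n\{x\}}{w(x)}=1+c-\frac{c\,\rho_x^{n_x}}{\sum_zw(z)\rho_z^{n_z}},\qquad\rho_x:=1-\frac{c}{(1+c)w(x)}\in(0,1).$$

This ratio attains its minimum at every unseen $x$. So (1) holds with $q_n$ equal to that minimum.

Now suppose some $x$ has $t=w(x)<1/2$. The third central moment of $F\{x\}$ is $-c^3t(1-t)(1-2t)<0$. Under (5) it would be $t(1-t)(1-2t)\,\mathbb E\sum_{i\ge1}P_i^3\ge0$.

The only remaining $\nu$ is uniform on two points $a$ and $b$. In that case let $\xi=F\{a\}$ have any law on $[0,1]$ with mean $1/2$ which is not symmetric about $1/2$. This excludes (5). But (1) holds, because $\mathbb E\xi^{n+1}\ge\frac12\mathbb E\xi^n$, and likewise for $1-\xi$.

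## 4 Weights Depending on Counts

In the rules of [15] the weights are functions of $\mathbf N_n$ alone. The Blackwell-MacQueen rule

$$F_n=\frac{\theta\nu+\sum_{i\le n}\delta(X_i)}{\theta+n} \tag{11}$$

is of this kind. We include the limits $\theta=0$, a constant sequence, and $\theta=\infty$, an i.i.d. sequence.

### 4.1 The weight of the base measure

The next result restricts only $q_n$, and allows $d$ to be finite.

**Theorem 8.** *Suppose that $\nu$ has an atom and is not uniform on a finite set. Let $(X_n)$ be exchangeable and governed by (1), with $q_n=q(\mathbf N_n)$ for some function $q$. Then (11) holds almost surely for some $\theta\in[0,\infty]$.*

Known predictive characterizations of the Dirichlet prior assume that $F_n$ is affine in the empirical distribution [12, 18], or impose Johnson's postulate on every category [20]. For diffuse $\nu$, it suffices that $q_n$ depend on $n$ only [5]. In Theorem 8 the weight $q_n$ may depend on all the counts, and the $p_{jn}$ are arbitrary.

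**Proof.** The hypothesis on $\nu$ will be used through the following fact.

($*$) If $1\le m<d$ and $\phi$ is strictly increasing in its $j$th argument, then $\phi(w(x_1),\ldots,w(x_m))$ is not almost everywhere constant on $S_m$.

To see this, choose an atom $a$, and a set $V$ of positive measure which is either $A^c$ or a single atom of mass different from $w(a)$. As $m-1\le d-2$, with positive measure the coordinates other than $x_j$ avoid the one or two atoms chosen. Then $x_j=a$ and $x_j\in V$ both have positive measure, and they give different values of $\phi$.

If $q(1)=0$, then $X_1=X_2$ almost surely, so the sequence is constant. If $q(1)=1$, then $X_1$ and $X_2$ are independent. The limiting frequency of each measurable set then has variance zero, so de Finetti's theorem, applied to finite partitions of $S$, shows that the sequence is i.i.d.

Otherwise put $\theta=q(1)/(1-q(1))$. Let $\mu_n$ be the law of $(X_1,\ldots,X_n)$, and let $\beta_n$ be the corresponding law under (11). With $[z]_m=z(z+1)\cdots(z+m-1)$, the densities of $\beta_n$ are

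$$\beta[\mathbf n;x]=\frac{\theta^k}{[\theta]_n}\prod_{j=1}^k[1+\theta w(x_j)]_{n_j-1}. \tag{12}$$

We have $\mu_2=\beta_2$. Suppose that $n\ge3$ is the first index for which $D:=\mu_n-\beta_n\ne0$. Then $D'=0$. The measure $D$ has densities, by Theorem 3 if $d=\infty$. From (1) and $\mu_{n-1}=\beta_{n-1}$,

$$D[(\mathbf r,1);(x,y)]=\varepsilon(\mathbf r)\,\beta[\mathbf r;x],\qquad\varepsilon(\mathbf r):=q(\mathbf r)-\frac{\theta}{\theta+n-1}. \tag{13}$$

Let $k\le\min(n,d)$ be the largest number of parts of any $\mathbf n$ for which $D[\mathbf n;\cdot]$ is not zero. By (7),

$$\sum_{j=1}^kD[\mathbf r^{j+};x]=0\quad\text{when $\mathbf r$ has $k$ parts and sum $n-1$.} \tag{14}$$

We obtain a contradiction in each of three cases.

*Case 1: $k=n$.* Let $\mathbf r=(1,\ldots,1)$ and $\mathbf r'=(2,1,\ldots,1)$, both with sum $n-1$. Each $\mathbf r^{j+}$ is a rearrangement of $(\mathbf r',1)$. Substituting (12) and (13) in (7) gives

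$$\varepsilon(\mathbf r')(n-1+\theta s)+\varepsilon(\mathbf r)\,\theta(1-s)=0,\qquad s=\sum_{j<n}w(x_j).$$

By ($*$) this holds for at least two values of $s$. Hence $\varepsilon(\mathbf r')=\varepsilon(\mathbf r)$ and $(n-1+\theta)\varepsilon(\mathbf r)=0$. By (13), $D[(\mathbf r,1);\cdot]=0$, contrary to $k=n$.

*Case 2: $k<n$ and $k<d$.* For $\mathbf n$ with $k$ parts, $D[\mathbf n;x]$ is a constant $c(\mathbf n)$. This follows from Lemma 4 if $d<\infty$, and from Theorem 3 and triangularity if $d=\infty$.

If $k=1$, then (14) gives $c=0$ at once. If $k\ge2$, let $\mathbf r$ have $k-1$ parts and sum $n-1$. Some part is at least 2, so $\beta[\mathbf r;x]$ is not constant, by ($*$). Then (13) forces $\varepsilon(\mathbf r)=0$ and $c(\mathbf r,1)=0$. Induction on the last part, using (14), gives $c=0$. This contradicts the choice of $k$.

*Case 3: $k=d<n$.* Now every letter occurs. Index the parts by the letters, writing $\mathbf n=(n_x,\,x\in S)$, and put $h(\mathbf n)=D[\mathbf n]/\beta[\mathbf n]$. By (12), equation (14) becomes

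$$\sum_{x\in S}(r_x+\theta w(x))\,h(\mathbf r^{x+})=0. \tag{15}$$

If $\mathbf n$ has a part equal to 1, then (13) gives $h(\mathbf n)=\varepsilon(\mathbf r)(\theta+n-1)/\theta$, where $\mathbf r$ lists the other parts in any order. For such $\mathbf n$, therefore, $h(\mathbf n)$ is invariant under rearrangement of the parts.

We first show that $h(\mathbf n)=0$ if $\mathbf n$ has at least two parts equal to 1. As $n>d$, we can write $\mathbf n=\mathbf r^{z+}$, where $\mathbf r$ also has two parts equal to 1. Every $\mathbf r^{x+}$ then has a part 1. Applying (15) to the rearrangements of $\mathbf r$ gives

$$\sum_x(r_x+\theta w(\tau x))\,h(\mathbf r^{x+})=0$$

for every permutation $\tau$ of $S$. Given $x\ne y$, choose $\tau$ with $w(\tau x)\ne w(\tau y)$, and subtract the equation in which $\tau x$ and $\tau y$ are interchanged. This yields $h(\mathbf r^{x+})=h(\mathbf r^{y+})$. By (15) the common value is zero.

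Next fix letters $a,b$ with $w(a)\ne w(b)$. We prove $D[\mathbf n]=0$ by induction on $L=n_a+n_b$. The case $L=2$, if it occurs, has just been treated.

Let $L\ge3$, and fix the parts other than $n_a$ and $n_b$. In (14) with $r_a+r_b=L-1$, the terms with $x\ne a,b$ vanish by induction, leaving $D[\mathbf r^{a+}]=-D[\mathbf r^{b+}]$. So $|D[\mathbf n]|$ is constant as $(n_a,n_b)$ runs from $(L-1,1)$ to $(1,L-1)$. At these two ends $h$ has the same value, while the values of $\beta$ have ratio

$$[1+\theta w(a)]_{L-2}\,\big/\,[1+\theta w(b)]_{L-2}\ne1.$$

The constant must therefore be zero. This completes the induction and contradicts $k=d$.

So $\mu_n=\beta_n$ for all $n$. $\Box$

### 4.2 The classification

Theorem 14 of [15] can now be completed as follows.

**Corollary 9.** *Let $\nu$ be any probability measure, and let $(X_n)$ be governed by (1) with $p_{jn}=p_j(\mathbf N_n)$ and $q_n=q(\mathbf N_n)$.*

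(i) *If $\nu$ is diffuse, $(X_n)$ is exchangeable iff (3) holds almost surely for some EPPF $p$.*

(ii) *If $\nu$ is uniform on $d<\infty$ points, $(X_n)$ is exchangeable iff there is an EPPF $p$ such that, whenever $\mathbf n$ has $k\le d$ parts and $p(\mathbf n)>0$,*

$$p_j(\mathbf n)+q(\mathbf n)/d=p(\mathbf n^{j+})/p(\mathbf n)\qquad(1\le j\le k).$$

(iii) *For every other $\nu$, $(X_n)$ is exchangeable iff (11) holds almost surely for some $\theta\in[0,\infty]$.*

**Proof.** Part (i) is Theorem 1, and (iii) follows from Theorem 8 and [2].

In (ii), the $j$th observed value is repeated with probability $p_j(\mathbf N_n)+q(\mathbf N_n)/d$, and a new value is uniform among those unseen. So the sequence is obtained from its partition by labelling the classes with an independent sample without replacement from $S$. It is exchangeable iff the partition is. The stated condition says that the partition has the transition probabilities of an EPPF. $\Box$

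For example, the two-parameter rule of [14] has $q(n)=(\theta+\alpha)/(\theta+n)$ after $n$ equal observations. This agrees with a rule (11) only if $\alpha=0$. For $\alpha\ne0$, any atom added to a diffuse base measure therefore destroys exchangeability, and the weights must be corrected as in (8).

The exceptions in Theorem 8 are needed. If $\nu$ is diffuse, or uniform on $d\ge2$ points, then (12) does not depend on $x$. So mixtures over $\theta$ also have weights depending only on counts.

## 5 Stationary Sequences

Call the rule (1) *order-free* if $p_{jn}$ is a function, the same for all $j$, of the pair $(N_{jn},w(\tilde X_j))$ and of the multiset of all $K_n$ such pairs. Symmetry of one-step predictions does not by itself give exchangeability. Fortini, Ladelli and Regazzini [6] supplement it with a symmetry of two-step predictions. Here stationarity is enough.

**Theorem 10.** *For any $\nu$, a stationary sequence governed by an order-free rule (1) is exchangeable. If $\nu$ is not carried by a finite set, a sequence governed by (1) is exchangeable iff it is stationary and its weights have an order-free version.*

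The closest earlier result is that of Pitman and Yakubovich [16], that a stationary partially exchangeable partition is exchangeable; see also Gnedin [7]. Partial exchangeability ties together the predictions made at successive times, and an order-free rule need not have this property. For instance, let $\nu$ be diffuse and take $(p_{1n},\ldots,p_{kn},q_n)$ proportional to $(N_{1n}^2,\ldots,N_{kn}^2,1)$. The partitions $12|34$ and $13|24$ then have probabilities $1/60$ and $1/36$. For criteria combining stationarity with martingale conditions, see [9, 3].

**Proof.** The weights (8) are order-free, so the second assertion follows from the first and Theorem 3.

Let $Y$ record the equivalence relation defined by $s\sim t$ iff $X_s=X_t$, together with those values $X_t$ that lie in $A$. The weights depend only on $Y$. So given $Y$, the classes with values outside $A$ have i.i.d. tags with law $\nu(\cdot\mid A^c)$. It is thus enough to show that $Y$ is exchangeable.

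On a finite time interval $Y$ takes countably many values, so it extends to a stationary process indexed by $\mathbb Z$. Write $Y_I$ for its restriction to $I$. By stationarity,

$$\sum_{m\ge0}\mathbb P(0\text{ is least in its class},\ m\sim0)=\sum_{m\ge0}\mathbb P(-m\text{ is least in the class of }0)\le1.$$

So almost surely every class is finite or unbounded below. By recurrence, no finite class has its value in $A$.

*Finite classes are singletons.* Suppose not. Then for some $L,c\ge1$ and $s<0$ the following event $E$ has positive probability: the class of 0 lies in $[-L,L]$, contains $s$, and has exactly $c$ negative elements.

Let $G_t$ be the event that some finite class has exactly $c$ elements in $[t,\infty)$, all lying in $[t,t+2L]$. On $E$ some $G_t$ occurs. Hence $\mathbb P(G_0\mid\mathcal I)>0$ almost surely on $E$, where $\mathcal I$ is the invariant $\sigma$-field. Put

$$u_n=\mathbb P(0\sim s\mid Y_{[-n,-1]}).$$

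Then $u_n\to u:=\mathbb P(0\sim s\mid Y_{(-\infty,-1]})$ almost surely, and $u>0$ almost surely on $E$.

Let $R$ be the largest negative element of the class of 0, or $-\infty$ if there is none. Take $n>3L$. On $E\cap G_{-n}$, the class of $s$ and the class supplied by $G_{-n}$ both have the pair $(c,0)$ in the window $[-n,-1]$. The rule gives them the same probability of containing 0. Therefore

$$\mathbb P(-n\le R\le-n+2L)\ge\mathbb E(u_n;\,E\cap G_{-n}).$$

The left side tends to 0. By the ergodic theorem, the Cesàro means of the right side tend to $\mathbb E[u\,1_E\,\mathbb P(G_0\mid\mathcal I)]>0$. This is a contradiction.

*Predictions from the infinite past do not change.* For $s<t$ put $v_t(s)=\mathbb P(t\sim s\mid Y_{(-\infty,t-1]})$. If the class of 0 is infinite, there are infinitely many $n$ with $-n-1\sim0$. If 0 is a singleton, then by recurrence there are infinitely many $n$ for which $-n-1$ is a singleton.

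For such $n$, the windows $[-n-1,-1]$ and $[-n,0]$ have the same multiset of pairs, and each infinite class has the same count in both. So for $s\in[-n,-1]$ in an infinite class, the conditional probabilities given by the rule satisfy

$$\mathbb P(0\sim s\mid Y_{[-n-1,-1]})=\mathbb P(1\sim s\mid Y_{[-n,0]}).$$

Both sides converge almost surely as $n\to\infty$, whence $v_0(s)=v_1(s)$. By stationarity, $v_t(s)=v_{t+1}(s)$ whenever $s<t$ and the class of $s$ is infinite.

Finally, number the infinite classes $1,2,\ldots$ in decreasing order of their largest non-positive elements $s_1,s_2,\ldots$. This numbering is determined by $Y_{(-\infty,0]}$, as are the values in $A$ attached to these classes. For $t\ge1$, let $J_t$ be the number of the class containing $t$, with $J_t=0$ for a singleton. Then

$$\mathbb P(J_t=i\mid Y_{(-\infty,t-1]})=v_1(s_i)$$

for every infinite class $i$ and all $t\ge1$. So the $J_t$ are conditionally i.i.d. given $Y_{(-\infty,0]}$, and $Y_{[1,\infty)}$ is exchangeable. $\Box$

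Dependence on $\mathbf N_n$ alone would not suffice in Theorem 10. If $Z_1,Z_2$ are independent with diffuse law $\nu$, the sequence $Z_1,Z_2,Z_1,Z_2,\ldots$ is stationary and has weights that are functions of $\mathbf N_n$, but it is not exchangeable.

## References

[1] F. Bassetti and L. Ladelli. Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727, 2019.

[2] D. Blackwell and J.B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1:353–355, 1973.

[3] M. Bladt and D. Shaiderman. Characterisation of exchangeable sequences through empirical distributions. arXiv:1903.07861, 2019.

[4] A. Canale, A. Lijoi, B. Nipoti, and I. Prünster. On the Pitman-Yor process with spike and slab base measure. *Biometrika*, 104:681–697, 2017.

[5] P. De Blasi, S. Favaro, A. Lijoi, R.H. Mena, I. Prünster, and M. Ruggiero. Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.*, 37:212–229, 2015.

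[6] S. Fortini, L. Ladelli, and E. Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā Ser. A*, 62:86–109, 2000.

[7] A. Gnedin. Symmetries of random partitions. arXiv:2606.22533, 2026.

[8] B. Hansen and J. Pitman. Prediction rules for exchangeable sequences related to species sampling. *Statist. Probab. Lett.*, 46:251–256, 2000.

[9] O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Ann. Probab.*, 16:508–534, 1988.

[10] J.F.C. Kingman. The representation of partition structures. *J. London Math. Soc.*, 18:374–380, 1978.

[11] J. Lee, F.A. Quintana, P. Müller, and L. Trippa. Defining predictive probability functions for species sampling models. *Statist. Sci.*, 28:209–222, 2013.

[12] A.Y. Lo. A characterization of the Dirichlet process. *Statist. Probab. Lett.*, 12:185–187, 1991.

[13] R. Mansuy and M. Yor. Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Process. Appl.*, 115:329–338, 2005.

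[14] J. Pitman. Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, 102:145–158, 1995.

[15] J. Pitman. Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes–Monograph Series 30, pages 245–267, 1996.

[16] J. Pitman and Y. Yakubovich. An ergodic theorem for partially exchangeable random partitions. *Electron. Commun. Probab.*, 22, 2017.

[17] L.M. Sangalli. Some developments of the normalized random measures with independent increments. *Sankhyā*, 68:461–487, 2006.

[18] H. Sariev and M. Savov. Sufficientness postulates for measure-valued Pólya urn sequences. arXiv:2308.08317, 2023.

[19] A.N. Sergeev and A.P. Veselov. Deformed quantum Calogero-Moser problems and Lie superalgebras. *Comm. Math. Phys.*, 245:249–278, 2004.

[20] S.L. Zabell. W.E. Johnson's "sufficientness" postulate. *Ann. Statist.*, 10:1091–1099, 1982.
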